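# Differentially Private Release of the Empirical Risk Function: Adaptive Meshes and Tight Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private algorithm for convex empirical risk minimization spends its privacy budget on one constraint set. We ask what it costs to publish the empirical risk function itself, so that every constraint set and every regularizer can be handled afterwards. For sums of $n$ convex Lipschitz losses in any fixed dimension $p$, we determine the optimal uniform error up to logarithmic factors. For constant $\epsilon$, it is $n^{\max(0,1-2/p)}$ under $(\epsilon,0)$-differential privacy. Under $(\epsilon,\delta)$-differential privacy it is polylogarithmic for $p\le3$, $n^{2/13}$ for $p=4$, $n^{1/4}$ for $p=5$, and $n^{1-4/p}$ for $p\ge6$. In the $(\epsilon,\delta)$ case we also find, for every $p$, the optimal dependence on the size of the data universe.

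Our algorithms interpolate on privately chosen meshes, whose vertices are means of the exponential mechanism under linear tilts. Our lower bounds hide many instances of 1-way marginals in ripples along the kinks of hinge losses.

## 1 Introduction

Bassily, Smith and Thakurta [4] showed that one convex empirical risk minimization (ERM) problem can be solved privately with excess risk $O(p/\epsilon)$, or $\tilde O(\sqrt p/\epsilon)$ when $\delta>0$. These bounds are optimal, grow at most logarithmically with the number of records, and need no smoothness. The constraint set and the regularizer, however, must be fixed before the data are touched.

This paper determines the cost of lifting that restriction by releasing the whole objective once.

**Problem formulation.** Let $\mathcal C\subset\mathbb R^p$ be a convex body of diameter at most 1 containing the origin. Each record $d$ in a universe $\mathcal X$ has a convex, 1-Lipschitz loss $\ell(\cdot;d)$ on $\mathcal C$. Additive constants do not affect minimization, so we normalize $\ell(0;d)=0$. A data set $d_1,\dots,d_n$ defines
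$$\mathcal L(\theta)=\sum_{i=1}^n\ell(\theta;d_i).$$
A *release algorithm* outputs a continuous function $\hat{\mathcal L}$. Its *error* is the maximum over data sets of
$$\mathbb E\,\sup_{\theta\in\mathcal C}|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|.$$
The *optimal error* is the least error of a private algorithm, for the worst loss $\ell$.

**Motivation.** Analysts often choose constraints and penalties after seeing a first fit. Given $\hat{\mathcal L}$, anyone can minimize $\hat{\mathcal L}+r$ over any compact $\mathcal K\subseteq\mathcal C$, for any continuous penalty $r$. The excess risk is at most twice the uniform error, and no more privacy is spent. Sparsity and integrality constraints are allowed.

Conversely, approximate minimizers for all sets $\mathcal K=\{0,\theta\}$ and all linear penalties determine every value $\mathcal L(\theta)$ up to the excess risk. Release is therefore the same task as solving all these ERM problems at once.

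**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in U]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in U]+\delta$ for every event $U$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record. We use the Laplace and Gaussian mechanisms and basic adaptive composition [15].

**Setting parameters.** The dimension $p$ is fixed. Implied constants depend on $p$, and in lower bounds also on $\mathcal C$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$ and, if $\delta>0$, of $\log(1/\delta)$. We write
$$N=\epsilon n,$$
and assume $n\ge2$, $\epsilon\le1$, $N\ge1$ and $\delta\le1/(20n)$. The universe has at most $2^s$ elements, where $s=\infty$ means that it is unrestricted.

| $p$ | $(\epsilon,0)$: existing mechanisms | $(\epsilon,0)$: this work | $(\epsilon,\delta)$: existing mechanisms | $(\epsilon,\delta)$: this work |
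|---|---|---|---|---|
| 1, 2 | 0 | 0 | 0 | 0 |
| 3 | 1/2 | **1/3** | 0 | 0 |
| 4 | 1/2 | 1/2 | 1/3 | **2/13** |
| 5 | 3/5 | 3/5 | 1/2 | **1/4** |
| 6 | 2/3 | 2/3 | 1/2 | **1/3** |
| 7 | 5/7 | 5/7 | 1/2 | **3/7** |
| $\ge8$ | $1-2/p$ | $1-2/p$ | $1-4/p$ | $1-4/p$ |

*Table 1. The exponent $a$ in the error $N^a/\epsilon$ for an unrestricted universe. Our exponents are both upper and lower bounds. The other columns give the best upper bound we obtain by applying one of the mechanisms of Section 1.2.*

### 1.1 Contributions

**Theorem 1.1.** *For an unrestricted universe, the optimal error of $(\epsilon,0)$-differentially private release is $\tilde\Theta\big(N^{\max(0,1-2/p)}/\epsilon\big)$.*

**Theorem 1.2.** *Let $\delta>0$ and $2\log_2(2N)\le s\le\infty$, and put $S=N\min(\sqrt s,N)$. The optimal error of $(\epsilon,\delta)$-differentially private release is $\tilde\Theta(R/\epsilon)$, where*
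$$
R=\begin{cases}
1,&p\le3,\\[2pt]
\min\Big(S^{\frac{p-3}{2p}},\ N^{\frac{2p-6}{3p+1}}\Big),&p=4,5,\\[4pt]
\min\Big(S^{\frac{p-3}{2p}},\ N^{\frac2{p+1}}\,S^{\frac{p^2-5p-4}{2p(p+1)}}\Big),&p\ge6.
\end{cases}
$$

Taking $s=\infty$ gives the last column of Table 1. Records of polylogarithmic length give $R=\tilde\Theta(N^{1/2-3/(2p)})$ for $p\ge3$. For every $p\ge4$ and $s\le N^{2-\Omega(1)}$, Theorem 1.2 improves polynomially on the bounds in Section 1.2. The released function is convex, and the lower bounds lose no logarithms.

**Localization on adaptive meshes.** Interpolating a convex Lipschitz function on a grid of spacing $h$ can lose $\Omega(h)$ at a kink. A mesh with as many vertices, fitted to the function, loses only $O(h^2)$, but such a mesh depends on the data. We follow the localization principle of [4], applied to functions: a private estimate at one accuracy selects the mesh for the next. The main geometric fact is that these meshes have the same $\ell_1$ sensitivity as a uniform grid, however their vertices cluster.

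**Coding the kinks.** For $\delta>0$ we split each record's interpolation errors by size. Large errors occur only near kinks, and we show that they have much shorter descriptions than the loss itself. Each size is then released either with Gaussian noise or by a multiplicative weights algorithm with relative error.

**Lower bounds.** At resolution $h$, one kink can carry $h^{-(p-1)/2}$ independent bits as small ripples without violating convexity. Ripples on kinks of different directions are nearly orthogonal, even where they overlap. An accurate release must therefore solve many instances of 1-way marginals at once.

This is the source of the exponents $2/13$ and $1/4$. They exceed the exponents $0$ and $1/5$ for smooth losses (Section 4.2). So nonsmoothness, which is free in [4], has a polynomial price here.

**What remains open.** We have not optimized logarithms or the dependence on $p$, and we do not claim polynomial running time. We do not determine the dependence on $s$ when $\delta=0$. If minimizers are needed only for *convex* constraint sets, Section 4.2 shows that the exponents of Table 1 remain optimal, except possibly for $\delta>0$ and $p\in\{4,5\}$.

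### 1.2 Other Related Work

The closest work is by Huang and Roth [23]. To answer distance queries, they release a univariate convex Lipschitz sum by learning its tangent lines, with exponents $1/3$ for $\delta=0$ and $1/5$ for $\delta>0$. Distance sums are also studied in [16, 3], and release of functions under smoothness or kernel assumptions in [19, 1]. Ullman [27] answers many convex minimization queries over a finite universe. We know of no earlier determination of the optimal error for general convex losses.

The comparison in Table 1 comes from three routine calculations, none of which is used in our proofs.

- Hierarchical noise on fixed dyadic grids, in the style of [28], gives exponent $\frac{p-2}{p-1}$ for $\delta=0$ and $p\ge2$, and $\frac{p-3}{p-1}$ for $\delta>0$ and $p\ge3$. In lower dimensions it gives $0$.
- The chaining mechanism of Błasiok, Bun, Nikolov and Steinke [5], built on private multiplicative weights [20], gives $\max(\frac12,1-\frac4p)$ when combined with Bronshtein's entropy bound [8]. For $s\le N^2$ it gives error $\tilde O\big(N^{1/2}s^{\max(0,1/4-2/p)}/\epsilon\big)$.
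- The same chaining, built on the pure private release of Fitzsimons [17], gives $\max(\frac12,1-\frac2p)$.

Several of our ideas have older sources. The meshes are a smoothed form of the polytope approximations of Dudley [14] and Bronshtein and Ivanov [9], and their local geometry is that of the entropic barrier [10]. Splitting by size follows [5], and the relative-error algorithm is due to Ghazi et al. [18]. Our coding lemma resembles the volume-sensitive cap counts of [2]. The ripples have the shape of curvelets [13]. The exponent $\frac12-\frac3{2p}$ is familiar from zonoid approximation [6, 25], and geometric discrepancy was linked to privacy in [26].

### 1.3 Additional Definitions

We write $|x|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|f\|=\sup_{\mathbb B}|f|$.

- Let $\mathcal F$ be the set of convex functions $f:\mathbb R^p\to\mathbb R$ with $f(x)=|x|$ whenever $|x|\ge1$. Each is 1-Lipschitz and maps $\mathbb B$ into $[0,1]$. The set $\mathcal F$ is convex and compact, with diameter at most 1.

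- Extend each loss to a convex 1-Lipschitz function on $\mathbb R^p$, as in [4, Section 6], and put
$$f_i(x)=\max\Big(|x|,\ \tfrac23+\tfrac16\ell(2x;d_i)\Big),\qquad F=\frac1n\sum_if_i.$$
Then $f_i,F\in\mathcal F$, and $\mathcal L(\theta)=n(6F(\theta/2)-4)$ on $\mathcal C$. So it suffices to estimate $F$.

- A *mesh* is a vertex set $V\subset\mathbb R^p$ together with, for each $x\in\mathbb R^p$, a finitely supported distribution $\lambda_x$ on $V$ with mean $x$. Its *interpolation* and *gap* operators are
$$If(x)=\sum_v\lambda_x(v)f(v),\qquad\Gamma f=If-f.$$
The gap is linear in $f$, zero for affine $f$, and nonnegative for convex $f$.

### 1.4 Organization of this Paper

Sections 2 and 3 prove the upper bounds of Theorems 1.1 and 1.2. Section 4 proves the lower bounds. Section 5 constructs the meshes. Appendix A proves the form of the 1-way marginal bounds that we need.

## 2 Adaptive Meshes and Optimal $(\epsilon,0)$-private Release

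Both of our algorithms rest on the following theorem, proved in Section 5.

**Theorem 2.1.** *To each $\Phi\in\mathcal F$ and $h\in(0,1]$ one can assign a mesh $\mathcal M(\Phi,h)$, with vertex set $V$ and gap $\Gamma$, so that the following hold for every $\Phi'\in\mathcal F$ with $\|\Phi'-\Phi\|\le h^2$.*

1. ***Size:*** *$|V\cap\mathbb B|=O(h^{-p})$, and each $\lambda_x$ is supported within distance $h$ of $x$.*
2. ***Accuracy:*** *$\Gamma\Phi'\le h^2/32$ everywhere.*
3. ***Sensitivity:*** *If $V'$ is the vertex set of $\mathcal M(\Phi',h/2)$, then for every $f\in\mathcal F$,*
$$\sum_{x\in V'\cap\mathbb B}\Gamma f(x)=O(h^{2-p}).$$

In Part 3 the function $f$ is unrelated to $\Phi$. This lets us calibrate noise to an arbitrary record.

The generic algorithm measures, at the vertices of each mesh, the gaps of the previous one. By convention, $I_{-1}$ sends every function to the constant 1.

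> **Algorithm 1. $\mathcal A_{\sf mesh}$: Release by Localization**
>
> **Input:** $f_1,\dots,f_n$, privacy parameters $(\epsilon,\delta)$, number of stages $T$, and a private mean estimator $\sf Est$.
>
> Set $F_0(x)=|x|$. For $j=0,\dots,T-1$:
>
> 1. Let $V_j,I_j,\Gamma_j$ belong to $\mathcal M(F_j,2^{-j})$, and let $W_j=V_j\cap\mathbb B$.
> 2. Define $g_j(f)=\big(I_{j-1}f(v)-f(v)\big)_{v\in W_j}$.
> 3. Run $\sf Est$ with budget $(\epsilon/T,\delta/T)$ to get an estimate $\hat g_j$ of $g_j(F)=\frac1n\sum_ig_j(f_i)$.
> 4. Set $u_j=I_{j-1}u_{j-1}-\hat g_j$ on $W_j$, and $u_j(v)=|v|$ on $V_j\setminus\mathbb B$.
> 5. Fix a finite $(4^{-j}/8)$-net inside $\{\Phi\in\mathcal F:\|\Phi-F_j\|\le4^{-j}\}$. Let $F_{j+1}$ be its element nearest to $I_ju_j$.
>
> **Output:** $\hat{\mathcal L}(\theta)=n(6F_T(\theta/2)-4)$.

**Theorem 2.2 (Privacy guarantee).** *If each call to $\sf Est$ respects its budget, then $\mathcal A_{\sf mesh}$ is $(\epsilon,\delta)$-differentially private.*

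*Proof.* Only Step 3 reads the data, and the map $g_j$ is determined by earlier outputs of $\sf Est$. Apply adaptive composition. ∎

Call $h=\min(1,2^{1-j})$ the *scale* of stage $j$. Step 5 enforces the hypothesis of Theorem 2.1 whatever the noise was. Hence, for every $f\in\mathcal F$,
$$|W_j|=O(h^{-p}),\qquad0\le g_j(f)\le h,\qquad\|g_j(f)\|_1=O(h^{2-p}).\tag{1}$$
Inequalities between vectors are coordinatewise. For $j=0$, (1) holds because $|W_0|=O(1)$.

Put $\alpha=4^{-T}$, so that every scale has $h^2\ge\alpha$. Call stage $j$ *accurate* if $\|\hat g_j-g_j(F)\|_\infty\le\alpha/(8T)$.

**Lemma 2.3 (Generic utility guarantee).** *Let $0\le j\le T$, and suppose all stages before $j$ are accurate. Then $\|F_j-F\|\le4^{-j}$. If $j<T$, then also $g_j(F)\le h^2$, where $h$ is the scale of stage $j$.*

*Proof.* Both claims are clear for $j=0$. Assume them for $j$, and suppose stages $0,\dots,j$ are accurate. On $W_j$ we have
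$$u_j-F=(I_{j-1}u_{j-1}-I_{j-1}F)-(\hat g_j-g_j(F)),$$
and $u_j=F$ at the other vertices. Interpolation is an average, so each stage increases the maximum error at the vertices by at most $\alpha/(8T)$. Thus $|u_j-F|\le\alpha/8\le4^{-j}/32$ on $V_j$.

Part 2 of Theorem 2.1 gives $\Gamma_jF\le4^{-j}/32$. This proves the claim about $g_{j+1}(F)$, and it shows that $\|I_ju_j-F\|\le4^{-j}/16$. The net has an element within $4^{-j}/8$ of $F$, so
$$\|F_{j+1}-F\|\le\big(\tfrac18+\tfrac1{16}+\tfrac1{16}\big)4^{-j}=4^{-j-1}.\qquad∎$$

Suppose each stage is accurate with probability at least $1-n^{-2}$, given that the earlier ones were. Then the error of $\mathcal A_{\sf mesh}$ is at most
$$6n(\alpha+T/n^2).\tag{2}$$

**Theorem 2.4 (Utility guarantee).** *With the Laplace mechanism as $\sf Est$ and a suitable $T$, the error of $\mathcal A_{\sf mesh}$ is $\tilde O\big(N^{\max(0,1-2/p)}/\epsilon\big)$.*

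*Proof.* Let $\alpha_0=(K\log^3n/N)^{\min(1,2/p)}$ for a large constant $K$. If $\alpha_0>1$, take $T=0$. Otherwise take the largest $T$ with $\alpha\ge\alpha_0$, so that $T=O(\log n)$.

By (1), Laplace noise of scale $O(Th^{2-p}/N)$ respects the budget. With probability $1-n^{-2}$, its largest coordinate is
$$O\big(\max(1,\alpha^{1-p/2})\log^2n\,/\,N\big).$$
This is at most $\alpha/(8T)$ when $K$ is large. Now apply (2). ∎

## 3 Coding the Kinks and Optimal $(\epsilon,\delta)$-private Release

We keep Algorithm 1 and change $\sf Est$. For $0<h^2\le t\le h\le1$, define
$$k(h,t)=h\,t^{-(p+1)/2},\qquad\bar k=\min(s,k(h,t)),$$
$$E_1=t\,h^{2-p},\qquad E_2=Nh^2t\sqrt{\bar k}.$$
We will release gaps of size about $t$ in one of two ways, with error $\tilde O(\sqrt{E_1}/\epsilon)$ or $\tilde O(\sqrt{E_2}/\epsilon)$. Call $(h,t)$ *admissible* if $E_1\le E_2$, that is, if $h^{-p}\le N\sqrt{\bar k}$.

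**Lemma 3.1.** *Let $R$ be as in Theorem 1.2.*

1. *$R^2$ is the maximum of $E_1$ over admissible pairs.*
2. *If $h^2\ge R/N$, then either $(h,h^2)$ is admissible or $k(h,h^2)>s$.*
3. *If $h^2\ge R/N$, then $\min(E_1,E_2)\le R^2$ for all $t\in[h^2,h]$.*

*Proof.* (1) Admissibility is equivalent to the two conditions $h^{-p}\le N\sqrt s$ and $t\le(Nh^{p+1/2})^{4/(p+1)}$. So an admissible $t\ge h^2$ exists exactly when $h\ge h_0:=S^{-1/p}$, and the largest one is
$$t=\min\Big(h,\ (Nh^{p+1/2})^{4/(p+1)}\Big).\tag{3}$$
For this $t$,
$$E_1=\min\Big(h^{3-p},\ N^{\frac4{p+1}}h^{\frac{4+5p-p^2}{p+1}}\Big).$$
For $p\le3$ the maximum is 1, at $h=1$. For $p=4,5$ the first term decreases in $h$ and the second increases. They cross at $h_1=N^{-4/(3p+1)}$, so the maximum is at $\max(h_0,h_1)$. For $p\ge6$ both decrease, so the maximum is at $h_0$. Substitution gives $R^2$ in each case.

(2) Suppose $k(h,h^2)=h^{-p}\le s$. Admissibility then means $h^{-p}\le N^2$, which is clear if $s\le N^2$. If $s>N^2$, the pair $(N^{-2/p},N^{-4/p})$ is admissible, so $R\ge N^{1-4/p}$. Then $h^2\ge N^{-4/p}$, as required.

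(3) For admissible pairs this is Part 1. Otherwise, increase $h$ to $\sqrt t$ with $t$ fixed, and then increase $h$ to 1 along $t=h^2$. The endpoint $(1,1)$ is admissible. Stop at the first admissible pair, where $E_2=E_1\le R^2$ by continuity.

It remains to check that $E_2$ increases along the way. This is clear on the first leg. On the second leg, Part 2 gives $E_2=Nh^4\sqrt s$ until we stop. ∎

### 3.1 Relative Error and Short Codes

**Lemma 3.2 (Theorem 3.1 in [18]).** *Let $\mathcal U$ be a finite universe and $\mathcal Q$ a family of queries $\mathcal U\to\{0,1\}$. Let $\epsilon\le1$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,\frac12)$. There is an $(\epsilon,\delta)$-differentially private algorithm that, with probability $1-\beta$, estimates every count $\sum_iq(d_i)$ to within $\zeta\sum_iq(d_i)+O(A\,\mathrm{polylog}\,A)$, where*
$$A=\frac1{\zeta\epsilon}\Big(\log n\log\frac1\delta\Big)^{3/2}\sqrt{\log|\mathcal U|}\,\log\frac{|\mathcal Q|}\beta.$$

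The lemma extends to queries with values in $[0,b]$. The average of the $n$ indicators $\mathbf 1[q\ge bl/n]$, $1\le l\le n$, lies between $q/b-1/n$ and $q/b$. So we use $n|\mathcal Q|$ Boolean queries, and the additive term is multiplied by $O(b)$.

Describing a member of $\mathcal F$ to accuracy $t$ takes about $t^{-p/2}$ bits [8]. Describing only its gaps takes fewer, by a factor of about $h/\sqrt t$.

**Lemma 3.3 (Coding lemma).** *Let $\Gamma$ be the gap of a mesh in which each $\lambda_x$ is supported within distance $h\le1$ of $x$. Let $h^2\le t\le h$ and $k=k(h,t)$. There is a set $\mathcal U_t$ of functions, with $\log|\mathcal U_t|=O(k\log^2(2/t))$, such that every $f\in\mathcal F$ has a code $\phi_t(f)\in\mathcal U_t$ with $\|\Gamma f-\phi_t(f)\|\le3t$.*

*Proof.* Let $c_p$ be the volume of a cone of height 1 over a $(p-1)$-dimensional unit ball. Note that $k\ge1$. There is a nonempty set $Y\subset4\mathbb B$ of $O(k\log2k)$ points that meets every convex subset of $4\mathbb B$ of volume at least $c_p/k$. Indeed, by John's theorem such a subset contains an ellipsoid of volume $\Omega(1/k)$. Ellipsoids have bounded VC dimension, so the $\varepsilon$-net theorem [22] applies.

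Let $G(x)=f(x)+|x|^2/2$, with convex conjugate $G^*$. Define
$$D(x,y)=G(x)+G^*(y)-\langle x,y\rangle,\qquad G_Y(x)=\max_{y\in Y}\big(\langle x,y\rangle-G^*(y)\big).$$
Then $e:=G-G_Y=\min_{y\in Y}D(\cdot,y)$ is nonnegative. We claim that $\max(e,t)$ is $(t/h)$-Lipschitz on $2\mathbb B$.

Take $x\in2\mathbb B$ with $e(x)>t$, at which both $G$ and $G_Y$ are differentiable. Let $y_0=\nabla G(x)\in3\mathbb B$ and $y_1=\nabla G_Y(x)\in Y$, so that $D(x,y_1)=e(x)$. Since $G$ is 1-strongly convex, $D(x,y)\le|y-y_0|^2/2$ for all $y$.

Consider the cone with apex $y_1$ whose base is the disk of radius $\sqrt t$, centered at $y_0$ and orthogonal to $y_1-y_0$. It lies in $4\mathbb B$. The convex function $D(x,\cdot)$ is at most $t/2$ on the base, so it is less than $e(x)$ everywhere on the cone except the apex. The cone without its apex therefore misses $Y$. Its volume satisfies
$$c_p\,|y_1-y_0|\,t^{(p-1)/2}<c_p/k,$$
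which says $|\nabla e(x)|<t/h$. This holds almost everywhere on $\{e>t\}\cap2\mathbb B$, and $e$ is Lipschitz on $2\mathbb B$. The claim follows.

The function $e-\max(e,t)$ takes values in $[-t,0]$. Together with the claim, this gives $\|\Gamma e\|\le2t$.

Now round each $G^*(y)\in[-1,8]$, $y\in Y$, down to a multiple of $t$. This turns $G_Y$ into a function $\tilde G$ with $0\le\tilde G-G_Y\le t$, and there are at most $(11/t)^{|Y|}$ possibilities for $\tilde G$. Take $\phi_t(f)=\Gamma(\tilde G-|\cdot|^2/2)$. ∎

### 3.2 The Layered Estimator

In this subsection we assume $\alpha\ge R/N$, so Lemma 3.1 applies at every scale.

> **Algorithm 2. $\mathcal A_{\sf layer}$: Estimating the Gaps of One Stage**
>
> **Input:** $f_1,\dots,f_n$, the map $g=g_j$, its scale $h$, and a privacy budget.
>
> 1. For $t=h^2,2h^2,\dots,h/2$, let $g^t(f)$ be $(\phi_t(f)-3t)_+$ restricted to $W_j$, using codes for $\Gamma_{j-1}$. Put $g^h=0$ and $\mathcal U_h=\{0\}$.
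> 2. Split $g$ into nonnegative *pieces*:
> $$g=(g-g^{h^2})+\sum_{t<h}\Big[(g^t-g^{2t})_+-(g^{2t}-g^t)_+\Big].$$
> The first is the *base piece*, and has level $h^2$. The others have level $t$. If $h=1$, the sum is empty.
> 3. Divide the budget equally among the pieces. For a piece $q$ of level $t$, estimate $\sum_iq(f_i)$ as follows.
>    - If $(h,t)$ is admissible, use the Gaussian mechanism.
>    - Otherwise, put $\zeta=\big(t\sqrt{\bar k}/(Nh^2)\big)^{1/2}$. If $\zeta\ge\frac12$, answer 0. If $\zeta<\frac12$, use Lemma 3.2. The universe is $\mathcal X$ for the base piece, and the smaller of $\mathcal X$ and $\mathcal U_t\times\mathcal U_{2t}$ for the other pieces.
>
> **Output:** the signed sum of the estimates, divided by $n$.

By Part 2 of Lemma 3.1, the base piece reaches the second case only when $\bar k=s<\infty$. So the universe used in that case always has logarithmic size $\tilde O(\bar k)$.

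**Theorem 3.4 (Privacy guarantee).** *$\mathcal A_{\sf layer}$ respects its budget.*

*Proof.* A record's codes and pieces depend only on that record and on the public meshes. Each call in Step 3 is therefore private, and the calls compose. ∎

**Theorem 3.5 (Utility guarantee).** *With $\mathcal A_{\sf layer}$ as $\sf Est$ and a suitable $T$, the error of $\mathcal A_{\sf mesh}$ is $\tilde O(R/\epsilon)$.*

*Proof.* Since $\alpha\ge R/N\ge1/n$, there are $O(\log^2n)$ pieces over all stages. Also, $|W_j|$, $\bar k$ and $1/\zeta$ are at most polynomial in $n$. Dividing the budget and taking union bounds therefore costs only logarithmic factors, which can be bounded independently of $T$.

Fix a stage, and suppose that the earlier stages were accurate. By Lemma 3.3, $\max(0,g-6t)\le g^t\le g$. So a piece of level $t$ satisfies
$$0\le q\le\min(12t,g).$$

If $(h,t)$ is admissible, then (1) gives $|q(f)|^2\le12t\,\|g(f)\|_1=O(E_1)$ for every $f\in\mathcal F$. The Gaussian mechanism then has error $\tilde O(\sqrt{E_1}/\epsilon)$ in every coordinate.

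Otherwise, we use Lemma 2.3, which gives $\sum_iq(f_i)\le n\,g(F)\le nh^2$. For $\zeta<\frac12$, Lemma 3.2 has error
$$\zeta nh^2+\tilde O\Big(\frac{t\sqrt{\bar k}}{\zeta\epsilon}\Big)=\tilde O\big(\sqrt{E_2}/\epsilon\big).$$
For $\zeta\ge\frac12$, answering 0 has error at most $nh^2\le2\zeta nh^2=2\sqrt{E_2}/\epsilon$.

In all cases the error is $\tilde O(\sqrt{\min(E_1,E_2)}/\epsilon)$. By Part 3 of Lemma 3.1, $\|\hat g_j-g_j(F)\|_\infty=\tilde O(R/N)$ with probability $1-n^{-2}$.

The stage is therefore accurate if $\alpha\ge\Lambda R/N$, for a sufficiently large polylogarithmic factor $\Lambda$. Take the largest such $T$, or $T=0$ if there is none, and apply (2). ∎

## 4 Lower Bounds on the Error

As in [4], we reduce from 1-way marginals. We need distributional forms of the bounds of [21] and [12], which are proved in Appendix A.

**Lemma 4.1 (Lower bounds for 1-way marginals).** *Let $m,k\ge1$ be integers, and suppose that either*

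1. *$\delta=0$ and $k\ge8(\epsilon m+1)$, or*
2. *$\delta\le1/(20m)$ and $k\ge100\epsilon^2m^2$.*

*Then there is a distribution on data sets $z_1,\dots,z_m\in\{\pm1\}^k$, with average $\bar z$, under which every $(\epsilon,\delta)$-differentially private $\mathcal A$ has $\mathbb E|\mathcal A(z)-\bar z|\ge\sqrt k/6$.*

Translating and dilating $\mathcal C$, or scaling the losses, changes only constants. We therefore assume $[-1,p+1]^p\subseteq\mathcal C$ and allow $O(1)$-Lipschitz losses. The arguments below are unaffected by adding constants to the losses. Unused records have the zero loss.

### 4.1 Lower Bounds for Releasing the Function

**Theorem 4.2.** *Let $0<h\le r\le1$ and $\sqrt{rh}\le w\le1$. Let $k,M,m$ be positive integers with*
$$k\le\lfloor1/w\rfloor^{p-1}\lfloor1/r\rfloor,\qquad M\le\lfloor w/h\rfloor^{p-1}\lfloor r/h\rfloor,\qquad Mm\le n,$$
*and suppose that $m,k$ satisfy Lemma 4.1. There is a loss on a universe of size $M2^k+1$ for which every $(\epsilon,\delta)$-differentially private release has error*
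$$\Omega\Big(m\,rh\sqrt{Mk\,h\,w^{p-1}}\Big).$$

*Proof.* Write $\theta=(\theta_1,y)$ with $y\in\mathbb R^{p-1}$. Fix smooth functions $\kappa$ and $\chi$, compactly supported in $(0,1)$ and $(0,1)^{p-1}$ respectively, with $\int\kappa^2=\int\chi^2=1$. Choose $\kappa$ to be the $(p+1)$-st derivative of a compactly supported smooth function. For $p=1$, omit $y$ and take $\chi=1$.

**The ripples.** Choose $M$ distinct *groups* $H=(u,b)$, where
$$u\in\tfrac hw\{0,\dots,\lfloor w/h\rfloor-1\}^{p-1},\qquad b\in h\{0,\dots,\lfloor r/h\rfloor-1\}.$$
For $0\le l<\lfloor1/r\rfloor$, put
$$\sigma_{H,l}(\theta)=\big(\theta_1-\langle u,y\rangle-b-lr\big)/h.$$
For fixed $H$, the slabs $\{0<\sigma_{H,l}<1\}$ are disjoint.

Pack $\lfloor1/w\rfloor^{p-1}$ cubes $Q=y_Q+(0,w)^{p-1}$ into the unit cube, and choose $k$ distinct pairs $j=(l,Q)$. Define
$$\psi_{H,j}(\theta)=\kappa(\sigma_{H,l}(\theta))\,\chi\big((y-y_Q)/w\big).$$
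These functions are supported in $\mathcal C$ and have integral zero. Their squared $L^2$ norm is $\gamma=hw^{p-1}$. Within one group, their supports are disjoint.

**The losses.** Let $\rho$ be the Huberized hinge with $\rho'(x)=\min(1,x_+)$. For $z\in\{\pm1\}^k$ and a large constant $K$, set
$$\ell(\theta;H,z)=\underbrace{K|y|^2+Krh\sum_l\rho(\sigma_{H,l}(\theta))}_{B_H(\theta)}+rh\sum_jz_j\psi_{H,j}(\theta).$$
There are at most $1/r$ hinge terms, each with gradient $O(r)$. The last term also has gradient $O(r)$. So the loss is $O(1)$-Lipschitz.

To check convexity, take a direction in which the $\sigma_{H,l}$ and $y$ change at rates $\dot\sigma$ and $\dot y$. The last term vanishes outside the slabs. Inside a slab its second derivative is $O(rh\dot\sigma^2+rh|\dot y|^2/w^2)$, while that of $B_H$ is $Krh\dot\sigma^2+2K|\dot y|^2$. Since $rh\le w^2$, the Hessian is positive semidefinite almost everywhere for large $K$. The gradient is Lipschitz, so the loss is convex.

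**Claim 4.3.** *Every $e\in L^2(\mathcal C)$ satisfies $\sum_{H,j}\langle e,\psi_{H,j}\rangle^2=O(\gamma)\,\|e\|_{L^2}^2$.*

*Proof.* It suffices to bound each absolute row sum of the Gram matrix by $O(\gamma)$. Ripples over different cubes are orthogonal. Take two ripples over the same cube $Q$, with slopes $u,u'$ and offsets $o=b+lr$ and $o'=b'+l'r$. Write $u-u'=(h/w)\nu$ with $\nu\in\mathbb Z^{p-1}$. Integrating over $\theta_1$ and rescaling $y$ shows that their inner product is
$$\gamma\int\omega(\langle\nu,y\rangle+\beta)\,\chi(y)^2\,dy,$$
where
$$\omega(x)=\int\kappa(\sigma)\kappa(\sigma+x)\,d\sigma,\qquad\beta=\frac{\langle u-u',y_Q\rangle+o-o'}h.$$

The function $\omega$ is the $(p+1)$-st derivative of a bounded smooth function. For $\nu\ne0$, integrate by parts $p+1$ times in the direction of $\nu$. This bounds the inner product by $O(\gamma(1+|\nu|)^{-p-1})$, and that bound is trivial for $\nu=0$.

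Also, $\omega$ vanishes outside $[-1,1]$, and the possible offsets $o'$ are $h$-separated. So for each $\nu$, only $O(1+|\nu|)$ offsets contribute. The row sum is
$$O(\gamma)\sum_{\nu\in\mathbb Z^{p-1}}(1+|\nu|)^{-p}=O(\gamma).\qquad∎$$

**The reduction.** Give each group $H$ its own $m$ records $(H,z_i)$, drawing the groups independently from the distribution of Lemma 4.1. Let $e=\hat{\mathcal L}-\mathcal L$.

Fix $H$ and condition on the other groups, whose total loss we call $\mathcal L_{-H}$. The vector
$$\frac1{mrh\gamma}\Big(\big\langle\hat{\mathcal L}-\mathcal L_{-H}-mB_H,\ \psi_{H,j}\big\rangle\Big)_j$$
is a private estimate of the average $\bar z$ of group $H$. Its error in coordinate $j$ is $\langle e,\psi_{H,j}\rangle/(mrh\gamma)$. By Lemma 4.1,
$$\mathbb E\Big(\sum_j\langle e,\psi_{H,j}\rangle^2\Big)^{1/2}\ge mrh\gamma\sqrt k/6.$$
Sum over $H$, and apply Cauchy–Schwarz and Claim 4.3:
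$$Mmrh\gamma\sqrt k/6\le\sqrt M\ \mathbb E\Big(\sum_{H,j}\langle e,\psi_{H,j}\rangle^2\Big)^{1/2}=O\big(\sqrt{M\gamma}\big)\,\mathbb E\sup_{\mathcal C}|e|.$$
Rearranging proves the theorem. ∎

**Proof of the lower bound in Theorem 1.1.** Take $M=1$ and $r=w=h=1/\lceil k^{1/p}\rceil$. Theorem 4.2 then gives $\Omega(mk^{-2/p})$. With $k=\lceil8(\epsilon m+1)\rceil$, the choice $m=n$ gives $\Omega(N^{1-2/p}/\epsilon)$, and $m=\lceil1/\epsilon\rceil$ gives $\Omega(1/\epsilon)$. ∎

**Proof of the lower bound in Theorem 1.2.** The bound $\Omega(1/\epsilon)$ needs only two losses. Compare the all-zero data set with one containing $m=\lfloor1/\epsilon\rfloor$ copies of the loss $\theta_1$. Group privacy gives $\Pr[U]\le e\Pr'[U]+em\delta$, with $em\delta\le e/20$. So no test identifies both data sets with probability $0.8$, although their risk functions differ by $\Omega(m)$.

We may therefore assume that $p\ge4$ and that $N$ is large. Let $(h,t)$ be the maximizer found in Lemma 3.1, and put
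$$r=t/h,\qquad k_*=h^{-2p}/N^2,\qquad w=(k_*r)^{-1/(p-1)}.$$
Here $k_*$ equals either $\min(s,N^2)$ or $N^{(2p-2)/(3p+1)}$, so it is large. Admissibility gives $k_*\le s$ and $k_*\le k(h,t)$. The second inequality says $w\ge\sqrt t=\sqrt{rh}$. By (3), either it is an equality or $r=1$, and in both cases $w\le1$.

Now take
$$k=\lfloor2^{-p}k_*\rfloor,\qquad M=\lfloor w/h\rfloor^{p-1}\lfloor r/h\rfloor,\qquad m=\lfloor\sqrt k/(10\epsilon)\rfloor.$$
Then $M$ lies between $2^{-p}N/\sqrt{k_*}$ and $N/\sqrt{k_*}=h^{-p}/k_*$. Hence $Mm\le n$, and the universe has size at most $N2^{s/2}+1\le2^s$. Theorem 4.2 gives error
$$\Omega\bigg(\frac{\sqrt{k_*}}\epsilon\,rh\sqrt{\frac{h^{1-p}}{k_*r}}\bigg)=\Omega\Big(\frac{\sqrt{t\,h^{2-p}}}\epsilon\Big)=\Omega(R/\epsilon).\qquad∎$$

### 4.2 Lower Bounds for Convex Constraint Sets

Polynomial error is unavoidable even for smooth losses, with no penalties and with line segments as the only constraint sets.

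**Theorem 4.4.** *Let $p\ge2$, with an unrestricted universe. Suppose an $(\epsilon,\delta)$-differentially private algorithm outputs a point on every segment in $\mathcal C$. For some data set of $O(1)$-smooth losses, the expected maximum excess risk over segments is $\Omega(N^{1-4/p}/\epsilon)$. If $\delta=0$, it is $\Omega(N^{1-2/p}/\epsilon)$.*

*Proof.* Take $k=\lceil100N^2\rceil$, or $k=\lceil8(N+1)\rceil$ if $\delta=0$. For some $h=\Theta(k^{-1/p})$ with $h\le1$, choose $4h$-separated points $x_1,\dots,x_k\in[0,1]^p$ and unit vectors $e_j\perp x_j$. Let $\varphi$ be smooth, equal to 1 on $\mathbb B$, and zero outside $2\mathbb B$. For a large constant $K\ge1$, the loss
$$\ell(\theta;z)=K|\theta|^2+h\sum_jz_j\langle e_j,\theta-x_j\rangle\,\varphi\big((\theta-x_j)/h\big)$$
is convex and $O(1)$-smooth.

On the segment $\{x_j+\sigma e_j:|\sigma|\le h\}$, the total loss is $n(K\sigma^2+h\bar z_j\sigma)$ plus a constant. If the algorithm outputs $\sigma_j$, put $a_j=-2K\sigma_j/h$. Its excess risk on that segment is $nh^2(a_j-\bar z_j)^2/(4K)$. By Lemma 4.1, the average over $j$ has expectation at least $nh^2/(144K)$. ∎

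**Note.** For $O(1)$-smooth losses on a cube, multilinear interpolation on a fixed grid of spacing $h$ has gaps $O(h^2)$. For $p\ge4$, adding Gaussian noise to the gaps of successive dyadic grids gives error $\tilde O(h^{2-p/2}/\epsilon+nh^2)$. This is $\tilde O(N^{1-4/p}/\epsilon)$ at $h\approx N^{-2/p}$. Smooth losses thus have exponents $0$ and $1/5$ in dimensions 4 and 5, where general convex losses have $2/13$ and $1/4$.

## 5 Meshes from the Exponential Mechanism and the Proof of Theorem 2.1

We use a standard envelope bound.

**Lemma 5.1 (Theorem 5 in [24], arXiv version).** *There is $c=c(p)>0$ such that every continuous log-concave density $\pi$ on $\mathbb R^p$ with mean zero and identity covariance satisfies $\pi(x)\le c^{-1}e^{-c|x|}$ for all $x$, and $\pi(x)\ge c$ for $|x|\le1/4$.*

The lower bound is stated pointwise in [24]. It is uniform on the ball by rotation invariance of the class and log-concavity.

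Fix $\Phi\in\mathcal F$ and $h\le1$, and let $G=\Phi+|\cdot|^2/2$. For $y\in\mathbb R^p$, let $\mu_y$ have density
$$\frac1{Z(y)}\exp\Big(\frac{\langle y,x\rangle-G(x)}{h^2}\Big).$$
This is the exponential sampling distribution of [4] for a regularized and tilted objective. Let $c_y$ be its mean and $\Sigma_y$ its covariance. Define
$$|z|_y=|\Sigma_y^{-1/2}z|,\qquad J_y(f)=\mathbb E_{\mu_y}f-f(c_y).$$

**Lemma 5.2.** *There is $K=K(p)\ge1$ for which the following hold.*

*(a) $|c_y-y|\le1$, $\Sigma_y\preceq h^2\,\mathrm{Id}$, and $J_y(G)\le ph^2$.*

*(b) If $|y'-y|\le h$, then $|c_{y'}-c_y|_y\le2|y'-y|/h$.*

*(c) Let $f$ be convex and $\mu_y$-integrable, and let $\tilde f$ be $f$ minus a supporting affine function at $c_y$. If $|x-c_y|_y\le\sigma\le1/8$, then $0\le\tilde f(x)\le K\sigma J_y(f)$.*

*(d) If $|x-c_y|_y\le1/8$ and $G(x+z)+G(x-z)-2G(x)\le20h^2$, then $|z|_y\le K$.*

*(e) $\int_{3\mathbb B}J_y(f)\,dy\le Kh^2$ for every $f\in\mathcal F$.*

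*Proof.* Let $X\sim\mu_y$. For convex $f$ we have
$$J_y(f)\le\mathbb E\langle\nabla f(X),X-c_y\rangle.\tag{4}$$

(a) Integration by parts gives $\mathbb E\nabla G(X)=y$ and $\mathbb E\langle\nabla G(X),X-c_y\rangle=ph^2$. The first identity says $y-c_y=\mathbb E\nabla\Phi(X)$, which has norm at most 1. The second, together with (4), bounds $J_y(G)$. The covariance bound is the Brascamp–Lieb inequality [7], since $G/h^2$ is $h^{-2}$-strongly convex.

(b) The Hessian of $\log Z$ is $\Sigma_y/h^4\preceq\mathrm{Id}/h^2$. Put $a=y'-y$ and $\xi=d\mu_{y'}/d\mu_y$. Then
$$\mathbb E\,\xi(X)^2=\frac{Z(y+2a)Z(y)}{Z(y+a)^2}\le e^{|a|^2/h^2},$$
so $\operatorname{Var}\xi(X)\le2|a|^2/h^2$. Now apply Cauchy–Schwarz, in each direction, to $c_{y'}-c_y=\mathbb E[(X-c_y)(\xi(X)-1)]$.

For (c) and (d), use affine coordinates in which $\mu_y$ has mean zero, identity covariance and density $\pi$.

(c) We have $\tilde f\ge0$, $\tilde f(0)=0$ and $\mathbb E\tilde f(X)=J_y(f)$. For $|x|\le1/8$, the value $\tilde f(x)$ is at most the average of $\tilde f$ over the ball of radius $1/8$ about $x$. Since $\pi\ge c$ on that ball, the average is $O(J_y(f))$. For $|x|\le\sigma$, convexity gives $\tilde f(x)\le8\sigma\tilde f(x/(8\sigma))$.

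(d) The hypothesis and Lemma 5.1 give
$$e^{-20}c^2\le e^{-20}\pi(x)^2\le\pi(x+z)\pi(x-z)\le c^{-2}e^{-2c|z|}.$$

(e) The vector field $U(y)=\mathbb E_{\mu_y}\nabla f$ is smooth and has norm at most 1. Differentiating the density in $y$ shows that the right side of (4) equals $h^2\operatorname{div}U(y)$. By the divergence theorem, the integral is at most $h^2$ times the surface area of $3\mathbb B$. ∎

**Our construction.** Put $\eta=1/(100pK^2)$. Let $\Lambda$ be the cubic lattice whose cells have diameter $\eta^2h$, and take
$$V=\{c_y:y\in\Lambda\}.$$
Let $P:\mathbb R^p\to\mathbb R^p$ be the multilinear interpolation of the map $y\mapsto c_y$ from $\Lambda$. It is continuous, and $|P(y)-y|\le1$ by (a). Brouwer's theorem, applied to $y\mapsto x+y-P(y)$ on $x+\mathbb B$, shows that every $x$ equals $P(y)$ for some $y$.

Fix one such $y$ for each $x$, and let $\lambda_x$ be given by the interpolation weights at $y$. This defines $\mathcal M(\Phi,h)$. By (b) and averaging, every $v$ in the support of $\lambda_x$ satisfies
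$$|v-c_y|_y\le2\eta^2,\qquad|x-c_y|_y\le2\eta^2.\tag{5}$$

**Proof of Theorem 2.1.**

*Size.* If $c_y\in\mathbb B$, then $y\in2\mathbb B$, and this ball contains $O(h^{-p})$ lattice points. By (5) and (a), $|v-x|\le4\eta^2h\le h$.

*Accuracy.* We have $J_y(\Phi')\le J_y(\Phi)+2h^2\le J_y(G)+2h^2\le(p+2)h^2$. Gaps ignore affine functions, so (5) and (c) give
$$\Gamma\Phi'(x)\le2K\eta^2(p+2)h^2\le h^2/32.$$

*Sensitivity.* Let primes denote the objects built from $\Phi'$ and $h'=h/2$. Fix $x\in V'\cap\mathbb B$ and $v$ in the support of $\lambda_x$. Put $z=(v-x)/\eta$.

We first show that $G'$ is nearly affine between $x-z$ and $x+z$. By (5), $|x\pm z-c_y|_y\le6\eta$. So (c) and (a) give
$$G(x+z)+G(x-z)-2G(x)\le12K\eta ph^2\le h^2.$$
Since $|G'-G|\le h^2$ everywhere, the same second difference of $G'$ is at most $5h^2=20h'^2$.

Next, write $x=c'_w$ with $w\in\Lambda'\cap2\mathbb B$, and let $Q_w$ be the lattice cell with lowest corner $w$. For every $y'\in Q_w$, (b) gives $|x-c'_{y'}|'_{y'}\le2\eta^2$. Then (d) gives $|z|'_{y'}\le K$, and so
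$$|v-c'_{y'}|'_{y'}\le2\eta^2+K\eta\le\frac1{8K}.$$
This holds for every $v$ in the support of $\lambda_x$. By (c),
$$\Gamma f(x)\le J'_{y'}(f)\qquad\text{for all }y'\in Q_w\text{ and }f\in\mathcal F.$$

Distinct points $x$ give cells $Q_w\subset3\mathbb B$ with disjoint interiors, each of volume $\Omega(h^p)$. Average over each cell, sum over $x$, and apply (e):
$$\sum_{x\in V'\cap\mathbb B}\Gamma f(x)\le O(h^{-p})\int_{3\mathbb B}J'_{y'}(f)\,dy'=O(h^{2-p}).\qquad∎$$

## A Proof of Lemma 4.1

Both arguments are standard. We may assume that $\mathcal A(z)\in[-1,1]^k$, since clipping only reduces the error.

### A.1 Proof of Part 1

This is the packing argument of [21]. Let all $m$ records equal one uniformly random vector $\sigma\in\{\pm1\}^k$, and let $z^0$ be a fixed data set. By group privacy and Hoeffding's inequality,
$$\Pr[\langle\mathcal A(z),\sigma\rangle\ge k/2]\le e^{\epsilon m}\Pr[\langle\mathcal A(z^0),\sigma\rangle\ge k/2]\le e^{\epsilon m-k/8}\le1/e.$$
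Outside this event, $\sqrt k\,|\mathcal A(z)-\sigma|\ge\langle\sigma-\mathcal A(z),\sigma\rangle\ge k/2$. So the expected error is at least $(1-1/e)\sqrt k/2\ge\sqrt k/6$. ∎

### A.2 Proof of Part 2

This is the fingerprinting argument of [12], in the form given in [11]. Draw $\mu$ uniformly from $[-1,1]^k$. Then draw all the bits independently, with $\mathbb E[z_i\mid\mu]=\mu$. Let $T_i=\langle\mathcal A(z),z_i-\mu\rangle$.

The uniform prior gives $\mathbb E[\mu\mid z]=\frac m{m+2}\bar z$ and $\mathbb E|\bar z|^2=\frac{m+2}{3m}k$. Hence
$$\sum_i\mathbb ET_i=\frac{2m}{m+2}\,\mathbb E\langle\mathcal A(z),\bar z\rangle\ge\frac{2k}3-2\sqrt k\ \mathbb E|\mathcal A(z)-\bar z|.\tag{6}$$

Define $T_i'$ in the same way as $T_i$, except that in the input to $\mathcal A$ the record $z_i$ is replaced by a conditionally independent copy. Then $T_i'$ has mean zero and variance at most $k$, so $\mathbb E(T_i')_+=\mathbb E(T_i')_-\le\sqrt k/2$.

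Both $T_i$ and $T_i'$ are bounded by $2k$ in absolute value. Applying privacy to their positive and negative parts gives
$$\mathbb ET_i\le(e^\epsilon-e^{-\epsilon})\sqrt k/2+4k\delta\le1.2\,\epsilon\sqrt k+4k\delta.$$
By the hypotheses, $\sum_i\mathbb ET_i\le0.12k+0.2k\le k/3$. Comparing with (6) gives $\mathbb E|\mathcal A(z)-\bar z|\ge\sqrt k/6$. ∎
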